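# A Short Consistency Proof for Energy-Distance Structural Change Detection

Claude

*Autonomous unpublished manuscript*

**Summary.** Structural changes in a system of regressions can be located by choosing the partition whose residual samples are closest to each other in energy distance. Malo, Viitasaari, Gorskikh and Ilmonen (2018) introduced this estimator. Their main theorem states that the estimated change point fractions can converge only to the true ones. We give a short proof that treats any number of change points and every exponent $\alpha\in(0,2)$ at once. The idea is to take expectations of the empirical characteristic functions of the residuals, instead of computing the limit of the criterion. These expectations depend only on marginal laws. The assumption of asymptotically independent regressors can therefore be dropped, and moments of order $\alpha$ suffice in place of $2\alpha$.

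*Keywords:* structural change; energy distance; characteristic function; consistency

## 1. Introduction

When regression coefficients change over time, a fit that extends across a change leaves part of the signal in the residuals. Malo et al. (2018) turned this observation into an estimator: fit a penalized regression on each segment, and select the partition that makes the residual distributions most alike. The purpose of this paper is to give a simpler proof of their consistency theorem, which is their Proposition 2. Their Proposition 1 is the case of one change point.

Two neighboring lines of work should be distinguished. In structural change analysis, consistency is classically proved by comparing the least squares criterion at the estimated and the true partition (Bai and Perron, 1998). Changes in the distribution of an observed series have been studied with energy distances (Matteson and James, 2014), kernels (Garreau and Arlot, 2018) and empirical characteristic functions (Hušková and Meintanis, 2006; Fu et al., 2023; Boniece et al., 2023). Those methods look for segments that differ from each other, so their results do not cover an estimator that makes fitted residuals agree.

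To our knowledge, the only earlier proof for the present estimator is the original one. It establishes a law of large numbers for dependent double arrays and controls the estimation error separately for $\alpha\le1$ and $\alpha>1$. It then computes the limiting energy distance at a wrong partition block by block, and rearranges the result to show that it is positive. The computation is repeated for several change points.

Our argument is simpler in three respects. First, at the estimated partition we take expectations of bounded variables, so no limit theorem for dependent data is needed. Second, the block computation and the positivity argument are replaced by the cancellation of one common factor. Third, there are no separate cases for $\alpha$ or for the number of changes.

The individual tools are known. The Fourier form of the energy distance is from Székely and Rizzo (2005); see Sejdinovic et al. (2013) for the Hilbert space viewpoint. Cancelling the characteristic function of the noise is standard in deconvolution, and appears in a regression setting in Balabdaoui et al. (2025, Lemma 1). The use of a segment lying inside one regime as a reference is taken from Malo et al. (2018). All facts about the energy distance that we use are proved below.

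Section 2 describes the model and the estimator. Section 3 rewrites the criterion in terms of characteristic functions. Section 4 gives the assumptions and results, and Section 5 concludes. The complete proofs are in Appendix A.

## 2. Model

Let $0=T_0^0<T_1^0<\dots<T_{k+1}^0=T$, where $k$ is known, and let $I_r^0=\{T_{r-1}^0+1,\dots,T_r^0\}$ be the $r$th regime. We observe $x_t\in\mathbb R^p$ and $y_t\in\mathbb R^q$ with
$$
y_t=x_t'\beta_r^0+u_t,\qquad t\in I_r^0,\quad r=1,\dots,k+1,
$$
where $\beta_r^0\in\mathbb R^{p\times q}$. We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ for the operator norm.

Fix $\varepsilon>0$ and $\alpha\in(0,2)$. A partition into consecutive segments $I_j=\{T_{j-1}+1,\dots,T_j\}$, $j=1,\dots,k+1$, is *admissible* if every length $n_j=|I_j|$ is at least $\varepsilon T$. For such a partition, the fitted coefficients $\hat\beta_1,\dots,\hat\beta_{k+1}$ minimize
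$$
\sum_{j=1}^{k+1}\sum_{t\in I_j}\psi(x_t'\beta_j-y_t)+\gamma_T\,\varphi(\beta). \tag{1}
$$
The loss $\psi$ is strictly convex, the penalty $\varphi$ is convex, and both are smallest at zero. Let $U_j$ be the sample of residuals $\hat u_t=y_t-x_t'\hat\beta_j$, $t\in I_j$. The estimator $(\hat T_1,\dots,\hat T_k)$, with segments $\hat I_j$, minimizes
$$
S_\alpha=\sum_{1\le j<l\le k+1}\frac{n_j+n_l}{2T}\,d_\alpha(U_j,U_l) \tag{2}
$$
over admissible partitions. The empirical energy distance $d_\alpha$ is defined in Section 3.

Malo et al. define a structural change as a point at which the linear structure of the sample changes. In formulas, we take this to mean that for each $r\le k$ there is **no** matrix $b$ such that
$$
y_t=x_t'b+u_t\quad\text{almost surely, for all } t\in I_r^0\cup I_{r+1}^0. \tag{3}
$$

**Remark 1.** If the regressors of neither regime are confined to a proper linear subspace, this just says $\beta_r^0\ne\beta_{r+1}^0$. The original proof uses the same property in Step 3 of its Appendix A.2, where one of two energy distances is asserted to be positive. Both distances vanish if the limiting fit satisfies (3). We too need to exclude (3) only for the limiting fits. Remark 3 shows that the theorem is false without this exclusion.

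## 3. Energy distance

### 3.1. Energy distance for two samples

For samples $V$ and $W$ in $\mathbb R^q$ of sizes $n$ and $m$, put
$$
\mu(V,W)=\frac1{nm}\sum_{v\in V}\sum_{w\in W}|v-w|^\alpha .
$$
For $n,m\ge2$, the statistic in (2) is
$$
d_\alpha(V,W)=\frac{nm}{n+m}\Big(2\mu(V,W)-\frac n{n-1}\mu(V,V)-\frac m{m-1}\mu(W,W)\Big). \tag{4}
$$
Let $e_v(\xi)=\exp(\mathrm i\,\xi\cdot v)$, and let $f_V=n^{-1}\sum_{v\in V}e_v$ be the empirical characteristic function of $V$. The following identities are classical (Székely and Rizzo, 2005). They are proved in Appendix A.1.

**Lemma 1.** *There is a constant $c>0$ such that the measure $\nu(d\xi)=c|\xi|^{-q-\alpha}d\xi$ on $\mathbb R^q$ satisfies*
$$
\int\big(1-\cos(\xi\cdot z)\big)\,\nu(d\xi)=|z|^\alpha,\qquad z\in\mathbb R^q. \tag{5}
$$
*If $\|\cdot\|_\nu$ denotes the norm of $L^2(\nu)$, then*
$$
\|f_V-f_W\|_\nu^2=2\mu(V,W)-\mu(V,V)-\mu(W,W). \tag{6}
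$$
*In particular, $\|e_v-e_w\|_\nu=\sqrt2\,|v-w|^{\alpha/2}$.*

**Remark 2.** The quantity (6) is a squared distance and does not itself obey the triangle inequality. It equals $2$ between the samples $\{0\}$ and $\{1\}$, but only $1/2$ between either of them and $\{0,1\}$. The original positivity argument invokes that inequality. We apply the triangle inequality only to the norm.

### 3.2. Multi-sample energy distance

Let $T\ge2/\varepsilon$. Substituting (4) and (6) into (2) gives
$$
S_\alpha=\sum_{j<l}\frac{n_jn_l}{2T}\,\|f_{U_j}-f_{U_l}\|_\nu^2-R,
\qquad
R=\sum_j\frac{n_j(T-n_j)}{2T(n_j-1)}\,\mu(U_j,U_j). \tag{7}
$$
The coefficients in $R$ are at most one, and $|v-w|^\alpha\le2|v|^\alpha+2|w|^\alpha$. Hence
$$
0\le R\le\frac4{\varepsilon T}\sum_{t=1}^T|\hat u_t|^\alpha. \tag{8}
$$
The appendix of Malo et al. omits the factors $n/(n-1)$ and $m/(m-1)$ in (4). That version has $R=0$ and is covered by the same proof.

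## 4. Consistency

We work under the following assumptions.

**Assumption A1.** We have $T_r^0=\lfloor T\lambda_r^0\rfloor$ with $0=\lambda_0^0<\lambda_1^0<\dots<\lambda_{k+1}^0=1$. The true partition is admissible for large $T$.

**Assumption A2.** For $t\in I_r^0$, the regressor $x_t$ has the law of a fixed random vector $X_r$ with $\mathbb E|X_r|^\alpha<\infty$.

**Assumption A3.** The $u_t$ are i.i.d. with $\mathbb E|u_t|^\alpha<\infty$, and $u_t$ is independent of $x_t$ for each $t$.

**Assumption A4.** At the true partition and at the estimated partition, each $\hat\beta_j$ converges in probability to a constant, and
$$
\|\hat\beta_j-\beta_j^0\|\,\mathbf 1\{I_j\subset I_j^0\}\to0\quad\text{in probability}.
$$
The limits at the estimated partition are denoted by $\beta_j^c$.

The first assumption is A1 of Malo et al., with their tacit requirement that the search include the true partition. If $\varepsilon$ exceeded a true spacing, no admissible partition could approach the truth. The second and third assumptions are weaker than theirs, which ask for moments of order $2\alpha$ and for independence of $u_t$ from every $x_s$.

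The fourth assumption is their A4 in the form in which they use it: the fits converge, and a segment inside its regime is fitted consistently. Their displayed assumption reads "only if", but their explanation of it and both of their proofs use "if". Both proofs also apply it at the estimated partition, as we do.

Their fifth assumption, asymptotic independence of the regressors, is not needed.

### 4.1. Single change point

**Proposition 1.** *Assume A1–A4 and $k=1$. If $\hat T_1/T$ tends in probability to a number $\hat\lambda_1$, then $\hat\lambda_1=\lambda_1^0$.*

This is a special case of Proposition 2 and needs no separate proof, but it shows the mechanism. One of the two segments lies inside a regime, so its residuals behave like the noise. Minimality forces the other segment to have the same residual law. Adding an independent, non-zero fitting error to the noise always changes its law. The other segment therefore has no fitting error in the limit, and cannot straddle the change.

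**Remark 3.** Unequal coefficients alone would not suffice as a definition of change. Take $\lambda_1^0=1/2$, $\varepsilon=1/4$ and $u_t=0$. Let $x_t=\beta_1^0=(1,0)'$ in the first regime and $x_t=\beta_2^0=(0,1)'$ in the second. Then (3) holds with $b=(1,1)'$.

In (1), use $\psi(z)=|z|+z^2$, the $\ell^1$ penalty and $\gamma_T=1/2$. The $r$th coordinate of a fit minimizes $s\mapsto m\psi(s-1)+|s|/2$, where $m$ counts the segment's observations from regime $r$. It equals $1$ if $m\ge1$ and $0$ if $m=0$. The fit is thus correct on segments inside a regime and equals $(1,1)'$ on all others. The five assumptions of Malo et al. hold, with either reading of A4. Yet all residuals vanish, so every admissible partition minimizes (2), and the earliest one has $\hat T_1/T\to1/4$.

### 4.2. Multiple change points

**Proposition 2.** *Assume A1–A4, and let $(\hat T_1,\dots,\hat T_k)$ minimize (2). If each $\hat T_j/T$ tends in probability to a number $\hat\lambda_j$, then $\hat\lambda_j=\lambda_j^0$ for $j=1,\dots,k$.*

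The proof, in Appendix A.2, has three steps. Step 1 compares the estimated partition with the true one and shows that the residual characteristic functions of all estimated segments approach each other. Step 2 takes expectations and cancels the noise. Step 3 uses a segment inside a regime to show that all limiting fitting errors vanish.

## 5. Conclusions

The consistency theorem for the energy-distance estimator can be proved without finding the limit of the criterion at a wrong partition. Expected characteristic functions near the origin already identify the change points. Serial dependence of the regressors matters only through the behavior of the fitted coefficients in A4. As in the original theorem, the number of changes is known and convergence of the estimated fractions is a hypothesis.

## Appendix A: Proofs of the consistency results

### A.1. Proof (of Lemma 1)

The integral $\int(1-\cos(\xi\cdot z))|\xi|^{-q-\alpha}d\xi$ is finite, because $1-\cos(\xi\cdot z)\le\min(2,|\xi|^2|z|^2)$ and $0<\alpha<2$. As a function of $z$ it is rotation invariant, homogeneous of degree $\alpha$ and positive for $z\neq0$. This proves (5).

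Averaging (5) over $z=v-w$ gives $\mu(V,W)=\int(1-\operatorname{Re}f_V\overline{f_W})\,d\nu$. Now (6) follows from the identity
$$
|a-b|^2=2(1-\operatorname{Re}a\bar b)-(1-|a|^2)-(1-|b|^2).\qquad\square
$$

### A.2. Proof (of Propositions 1 and 2)

Let $f$ be the characteristic function of $u_t$. Write $\hat\beta_j$ and $\hat f_j$ for the fits and the empirical characteristic functions of the residuals at the estimated partition. Write $\tilde\beta_j$ and $\tilde f_j$ for those at the true partition. Set $\hat\lambda_0=0$ and $\hat\lambda_{k+1}=1$. Admissibility gives $\hat\lambda_j-\hat\lambda_{j-1}\ge\varepsilon$.

By Markov's inequality, averages of $|u_t|^\alpha$, $|x_t|^\alpha$ and $|x_t|^{\alpha/2}$ over deterministic index sets are $O_P(1)$.

**Step 1: $\|\hat f_j-\hat f_l\|_\nu\to0$ in probability for all $j,l$.**

Put $n=|I_j^0|$. The triangle inequality and Lemma 1 give
$$
\|\tilde f_j-f\|_\nu\le
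\sqrt2\,\|\tilde\beta_j-\beta_j^0\|^{\alpha/2}\,\frac1n\sum_{t\in I_j^0}|x_t|^{\alpha/2}
+\Big\|\frac1n\sum_{t\in I_j^0}(e_{u_t}-f)\Big\|_\nu .
$$
The first term is $o_P(1)$ by A4. By independence of the $u_t$ and (5), the second term has mean square
$$
\frac1n\int(1-|f|^2)\,d\nu=\frac1n\,\mathbb E|u_1-u_2|^\alpha\to0 .
$$
Hence $\|\tilde f_j-\tilde f_l\|_\nu=o_P(1)$ for all $j,l$.

Let $\hat S_\alpha$ and $\hat R$ be the quantities in (7) at the estimated partition. There $|\hat u_t|\le|u_t|+M|x_t|$ with $M=\max_{j,r}\|\hat\beta_j-\beta_r^0\|=O_P(1)$, so $\hat R=O_P(1)$ by (8). By minimality, $\hat S_\alpha$ is at most the criterion at the true partition. Applying (7) to both partitions, we obtain
$$
\frac{\varepsilon^2}{2}\sum_{j<l}\|\hat f_j-\hat f_l\|_\nu^2
\le\frac{\hat S_\alpha+\hat R}{T}
\le\sum_{j<l}\|\tilde f_j-\tilde f_l\|_\nu^2+\frac{\hat R}{T}=o_P(1).
$$

**Step 2: The limiting fitting errors of all segments have the same characteristic function near the origin.**

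Let $w_{jr}$ be the proportion of $[\hat\lambda_{j-1},\hat\lambda_j]$ that lies in $[\lambda_{r-1}^0,\lambda_r^0]$, and put
$$
D_{jr}=X_r'(\beta_r^0-\beta_j^c),\qquad
g_j(\xi)=\sum_{r=1}^{k+1}w_{jr}\,\mathbb E\,e^{\mathrm i\xi\cdot D_{jr}} .
$$

Fix $\xi$. In $\hat f_j(\xi)$, first replace $\hat I_j$ by the deterministic set $J=\{t:\hat\lambda_{j-1}T<t\le\hat\lambda_jT\}$, and then replace $\hat\beta_j$ by $\beta_j^c$. The summands have modulus one, and $|e^{\mathrm ia}-e^{\mathrm ib}|\le\min(2,|a-b|)\le2|a-b|^{\alpha/2}$. Therefore
$$
\Big|\hat f_j(\xi)-\frac1{|J|}\sum_{t\in J}e^{\mathrm i\xi\cdot(y_t-x_t'\beta_j^c)}\Big|
\le\frac{2|\hat I_j\triangle J|}{|J|}
+2\big(|\xi|\,\|\hat\beta_j-\beta_j^c\|\big)^{\alpha/2}\frac1{|J|}\sum_{t\in J}|x_t|^{\alpha/2}
=o_P(1).
$$
The left side is at most $2$, so its expectation tends to zero as well. For $t\in I_r^0$, the vector $y_t-x_t'\beta_j^c$ is the sum of $u_t$ and an independent vector distributed as $D_{jr}$. Since $|J\cap I_r^0|/|J|\to w_{jr}$, it follows that
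$$
\mathbb E\hat f_j(\xi)\to f(\xi)\,g_j(\xi). \tag{9}
$$

As $f$ is continuous and $f(0)=1$, there is a ball $B$ centered at the origin on which $f\ne0$. The density of $\nu$ has a positive lower bound on $B$. By Step 1, the bounded random variable $\int_B|\hat f_j-\hat f_l|^2d\xi$ thus tends to zero in probability, and hence in mean. By (9), bounded convergence and Jensen's inequality,
$$
\int_B|f|^2|g_j-g_l|^2\,d\xi
=\lim_{T\to\infty}\int_B\big|\mathbb E(\hat f_j-\hat f_l)\big|^2d\xi
\le\lim_{T\to\infty}\mathbb E\int_B|\hat f_j-\hat f_l|^2d\xi=0 .
$$
The functions $g_j$ are continuous, so they all coincide on $B$.

**Step 3: The limiting fitting errors vanish, and no change point is missed.**

If $l\ge1$ is the first index with $\hat T_l\le T_l^0$, then $\hat I_l\subset I_l^0$. Such an index always exists, because $\hat T_{k+1}=T_{k+1}^0$. Consequently some fixed $l$ satisfies $\mathbb P(\hat I_l\subset I_l^0)\ge1/(k+1)$ for infinitely many $T$. The limits of the fractions and of the fits are constants, so passing to the limit on these events and using A4 gives
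$$
[\hat\lambda_{l-1},\hat\lambda_l]\subset[\lambda_{l-1}^0,\lambda_l^0]
\qquad\text{and}\qquad\beta_l^c=\beta_l^0 .
$$
Thus $w_{ll}=1$, $D_{ll}=0$ and $g_l\equiv1$. By Step 2, for every $j$,
$$
0=\int_B(1-\operatorname{Re}g_j)\,d\xi
=\sum_{r}w_{jr}\,\mathbb E\int_B\big(1-\cos(\xi\cdot D_{jr})\big)\,d\xi .
$$
The inner integral is strictly positive unless $D_{jr}=0$. Hence $D_{jr}=0$ almost surely whenever $w_{jr}>0$.

Suppose that some $\lambda_r^0$, $1\le r\le k$, lay strictly between $\hat\lambda_{j-1}$ and $\hat\lambda_j$. Then $w_{jr}$ and $w_{j,r+1}$ would both be positive, so (3) would hold with $b=\beta_j^c$. This is impossible at a structural change. The $k$ distinct numbers $\lambda_1^0<\dots<\lambda_k^0$ therefore all occur among $\hat\lambda_1<\dots<\hat\lambda_k$, and the two lists are equal. $\square$
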